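\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[tmargin=2cm,bmargin=2cm,lmargin=3cm,rmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WW}{\mathbb{W}^{(q)}}
\newcommand{\ZZ}{\mathbb{Z}^{(q)}}

\title[Convexity criterion for impulse dividends]{A short proof of the convexity
criterion for optimal impulse dividends in the refracted L\'evy model with
Parisian ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider dividends with a fixed transaction cost, when the controlled surplus
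is a spectrally negative L\'evy process refracted at zero and ruin is declared
after a fixed Parisian delay. A theorem of Czarna and Kaszubowski states that a
best $(c_1,c_2)$ policy is optimal among all admissible strategies if the Parisian
refracted scale function $V$ is sufficiently smooth and convex on $[c_2,\infty)$.
We give a short proof which needs the convexity but not the smoothness. The value
of the policy is a minimum of functions $k+V/s$ with $k\ge0$ and $s>0$, and the
exit identity for $V$ shows that none of these gains from waiting. No generator
and no stochastic calculus are used. We also show by an example that the
refraction must act on the surplus net of dividends for the theorem to hold.
\end{abstract}

\maketitle

\section{Introduction}

A company that pays dividends rewards its shareholders at the price of a greater
risk of bankruptcy. If each payment also costs a fixed fee $\beta>0$, the money
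should be paid in lump sums. The simplest rule is to wait until the surplus
reaches a level $c_2$ and then to bring it down to a level $c_1$. One wants to
know when no other rule does better.

We study this question in a model where a negative surplus is not immediately
fatal. Bankruptcy is declared only when the surplus has stayed in the
\emph{red zone}, below zero, for longer than a fixed time $r>0$. This is Parisian
ruin, named after the options of Chesney et al.\ \cite{CJY97}. While in the red
zone, the company also receives cash at a rate $\delta$. Its surplus is then a
refracted L\'evy process in the sense of Kyprianou and Loeffen \cite{KL10}. The
exit problem for this model was solved by Lkabous et al.\ \cite{LCR17} in terms of
a scale function $V$.

The dividend problem goes back to de Finetti \cite{F57}. For spectrally negative
L\'evy processes it was studied by Avram et al.\ \cite{APP07}. Loeffen showed that
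convexity of the scale function above the best threshold is sufficient for
optimality, first without fees \cite{L08} and then with them \cite{L09}. Czarna
and Kaszubowski \cite[Theorem~10]{CK} gave the corresponding criterion for the
present model. Versions with exponentially distributed delays are treated by
Renaud \cite{R24} and Gao et al.\ \cite{GLH25}. The arguments in
\cite{L09,CK,R24} go through a variational inequality and a change of variables
formula, and therefore require smoothness. In \cite{CK} one also needs the
generator of the refracted process and a local time argument at the points where
smoothness fails.

Our aim is to prove the theorem of \cite{CK} without these tools. Let $h$ be the
value of a best $(c_1,c_2)$ policy, and let $V$ be convex on $[c_2,\infty)$. The
proof has three steps.
\begin{enumerate}
\item Waiting does not increase the expected discounted value of $V$. This is
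the strong Markov property applied to the exit identity (Lemma~\ref{lem:V}).
\item At every point, $h$ is touched from above by a function $k+V/s$ with
$k\ge0$ and $s>0$. Hence waiting does not increase the expected discounted value
of $h$ either (Lemma~\ref{lem:wait}).
\item A payment lowers $h$ by at least the amount that the shareholders receive
(Lemma~\ref{lem:pay}). Summing over the payments gives Theorem~\ref{thm:main}.
\end{enumerate}
The surplus is examined only at the start and at payment times. The Parisian clock
stands at zero at those times, so it never enters the calculation.

Several of these ideas have earlier sources. The summation in step (3) is the
superharmonic verification argument of Christensen \cite[Proposition~2.2]{C14}.
Avram et al.\ \cite{APP15} also use supermartingales to verify dividend strategies
under weak regularity, for L\'evy processes with classical ruin. Step (2) says that
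$h$ is a concave function of $V$. For diffusions, concavity of this kind
characterizes excessive functions (see Dayanik and Karatzas \cite{DK03}, following
Dynkin), and Egami \cite{E08} applied it to impulse control. The function $V/s$
that we use is the one that Loeffen \cite[proof of Theorem~2]{L08} compares with
the candidate inside the generator. Proposition~\ref{prop:value} and
Lemma~\ref{lem:pay} appear in \cite{L09,CK} and are reproved here. What we add is
the use of $k+V/s$ as a global majorant under the expectation, which replaces the
whole analytic part of the verification.

In Section~\ref{sec:model} we describe the model, recall the exit identity and
carry out step (1). Section~\ref{sec:impulse} completes the proof.
Section~\ref{sec:examples}, on which the proof does not depend, treats linear
Brownian motion and the Cram\'er--Lundberg process with exponential claims. It also
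settles a point in the formulation of \cite{CK}, described in
Remark~\ref{rem:model}.

\section{Mathematical model}\label{sec:model}

\subsection{Surplus process}
Let $\mathbb F=(\F_t)_{t\ge0}$ be a filtration satisfying the usual conditions,
and let $X$ be a spectrally negative L\'evy process with respect to $\mathbb F$,
with Laplace exponent $\psi$. We write $\p_x$ and $\E_x$ when $X_0=x$, and drop
the index when $x=0$. Fix $\delta\ge0$ and put $Y_t=X_t-\delta t$. As in
\cite{KL10,LCR17}, neither $X$ nor $Y$ has monotone paths. In the bounded variation
case this requires $\delta$ to be smaller than the drift of $X$.

Without dividends, the surplus is the refracted process
\begin{equation}\label{eq:R}
R_t=X_t-\delta\int_0^t\one_{\{R_u>0\}}\,du .
\end{equation}
This equation has a unique strong solution, which is a strong Markov process
without upward jumps \cite{KL10}. Its Parisian ruin time with delay $r>0$ is
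\[
\kappa^r=\inf\bigl\{t>0:\ t-\sup\{u\in[0,t]:R_u\ge0\}>r\bigr\},
\]
where $\sup\emptyset=0$. Throughout, a term discounted by $e^{-q\tau}$ is taken
to be zero on $\{\tau=\infty\}$.

\subsection{Dividend problem}\label{sec:problem}
A strategy $\pi$ is given by a non-decreasing, left-continuous, adapted process of
cumulative dividends
\[
L_t=\sum_{0\le u<t}\Delta L_u,\qquad \Delta L_u=L_{u+}-L_u,
\]
together with an adapted controlled surplus $U$ satisfying
\begin{equation}\label{eq:U}
U_t=X_t-\delta\int_0^t\one_{\{U_u>0\}}\,du-L_t .
\end{equation}
Thus $U_t$ is the surplus just before a payment at time $t$, and $U_{t+}$ is the
surplus just after it. Between payments $U$ follows \eqref{eq:R}. Let
$\kappa^r_\pi$ be the Parisian ruin time of $U$. By a \emph{payment time} we mean
a time $t<\kappa^r_\pi$ with $\Delta L_t>0$. The strategy is admissible, written
$\pi\in\mathcal A$, if $U_{t+}\ge0$ at every payment time. For a discount rate
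$q>0$ and a fee $\beta>0$, set
\[
v_\pi(x)=\E_x\Bigl[\sum_{t\text{ payment time}}e^{-qt}(\Delta L_t-\beta)\Bigr],
\qquad v_*(x)=\sup_{\pi\in\mathcal A}v_\pi(x).
\]
A strategy $\pi\in\mathcal A$ is optimal if $v_\pi=v_*$.

Admissibility gives $L_{t+}\le X_t$ at each payment time. The discounted dividends
before fees are therefore at most
$\int_0^\infty qe^{-qt}\sup_{u\le t}X_u^+\,dt$. This variable is integrable,
because the supremum of $X-X_0$ up to an independent exponential time is
exponentially distributed \cite[Chapter~8]{K14}. So $v_\pi(x)$ is well defined in
$[-\infty,\infty)$. If $v_\pi(x)>-\infty$, the discounted fees are integrable too,
and almost surely each bounded interval contains finitely many payment times.

\begin{remark}\label{rem:model}
In \cite{CK} the controlled surplus is displayed as $R-L$. However, the model is
described there as one in which cash is received whenever the surplus is negative,
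and the proof of \cite[Proposition~2]{CK} restarts the refracted process after
each payment. Both correspond to \eqref{eq:U}. If $R-L$ is taken literally, with
$R$ the uncontrolled process, then the theorem is false; see
Proposition~\ref{prop:literal}.
\end{remark}

\subsection{Exit problems and scale functions}
The scale function $W^{(q)}$ of $X$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it
is the continuous increasing function with Laplace transform $1/(\psi(\theta)-q)$.
Let $\WW$ be the scale function of $Y$, and put
\begin{align*}
w^{(q)}(x;-z)&=W^{(q)}(x+z)
 +\delta\one_{\{x\ge0\}}\int_0^x\WW(x-y)\,W^{(q)\prime}(y+z)\,dy,\\
V(x)=V^{(q)}(x)&=\int_0^\infty w^{(q)}(x;-z)\,\frac zr\,\p(X_r\in dz).
\end{align*}
Let $\kappa_a^+=\inf\{t\ge0:R_t\ge a\}$. Lkabous et al.\
\cite[Theorem~4(iii)]{LCR17} proved that
\begin{equation}\label{eq:exit}
\E_x\bigl[e^{-q\kappa_a^+}\one_{\{\kappa_a^+<\kappa^r\}}\bigr]
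=\frac{V(x)}{V(a)},\qquad a\ge0,\quad x\le a .
\end{equation}
This identity for the uncontrolled process is also the starting point of
\cite{CK}. The formula for $V$ shows that it is non-negative and non-decreasing on
$\R$, and positive on $[0,\infty)$. Since $q>0$, \eqref{eq:exit} shows that it is
strictly increasing on $[0,\infty)$. The proof of Theorem~\ref{thm:main} makes no
further use of the formula.

\subsection{Properties of scale functions}
We need only one more property of $V$. It concerns the stopping times $\tau$ at
which the company is alive and outside the red zone:
\begin{equation}\label{eq:tau}
\tau<\kappa^r\quad\text{and}\quad R_\tau\ge0\qquad\text{on }\{\tau<\infty\}.
\end{equation}
As we shall restart the process after each payment, we allow $R_0$ to be any
$\F_0$-measurable random variable.

\begin{lemma}\label{lem:V}
If the stopping time $\tau$ satisfies \eqref{eq:tau}, then
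$\E[e^{-q\tau}V(R_\tau)\mid\F_0]\le V(R_0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tau}, the Parisian clock is at zero at time $\tau$. Fix $a>0$ and
apply \eqref{eq:exit} first at time $0$ and then, by the strong Markov property,
at time $\tau$. On $\{R_0<a\}$ we get
\[
V(R_0)\ge V(a)\,\E\bigl[e^{-q\kappa_a^+}\one_{\{\tau<\kappa_a^+<\kappa^r\}}
\bigm|\F_0\bigr]
=\E\bigl[e^{-q\tau}V(R_\tau)\one_{\{\tau<\kappa_a^+\}}\bigm|\F_0\bigr].
\]
As $a\uparrow\infty$ we have $\kappa_a^+\uparrow\infty$, and monotone convergence
gives the claim.
\end{proof}

\section{Impulse strategy with the Parisian ruin}\label{sec:impulse}

Let $c_1\ge0$ and $c_2>c_1+\beta$. The strategy $\pi_{c_1,c_2}$ reduces the
surplus to $c_1$ whenever it is at or above $c_2$, and pays nothing otherwise. It
is admissible, and we write $v_{c_1,c_2}$ for its value. Waiting for the surplus
to exceed $c_2$ strictly, as in \cite{CK}, gives almost surely the same strategy,
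because $Y$ enters $(0,\infty)$ immediately when started at $0$.

\subsection{Representation of the value function}
For $c_1\ge0$ and $c_2>c_1+\beta$ define
\[
g(c_1,c_2)=\frac{V(c_2)-V(c_1)}{c_2-c_1-\beta}>0,
\]
and let $C^*$ be the set of pairs that minimize $g$.

\begin{prop}\label{prop:value}
For every $x\in\R$,
\[
v_{c_1,c_2}(x)=\frac{V(x\wedge c_2)}{g(c_1,c_2)}+(x-c_2)^+ .
\]
\end{prop}

\begin{proof}
Let $x\le c_2$. There are no upward jumps, so each payment yields $c_2-c_1-\beta$.
By \eqref{eq:exit} and the strong Markov property, the expected discount factor of
the $n$th payment is
$\frac{V(x)}{V(c_2)}\bigl(\frac{V(c_1)}{V(c_2)}\bigr)^{n-1}$. Summing the
geometric series gives $V(x)/g(c_1,c_2)$. Starting from $x>c_2$ instead of $c_2$
only adds $x-c_2$ to the payment at time zero.
\end{proof}

For the rest of this section fix $(c_1^*,c_2^*)\in C^*$, and write
\[
m=g(c_1^*,c_2^*),\qquad
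h(x)=v_{c_1^*,c_2^*}(x)=\frac{V(x\wedge c_2^*)}{m}+(x-c_2^*)^+ .
\]
Minimality of $m$ means that
\begin{equation}\label{eq:min}
V(y)-V(z)\ge m(y-z-\beta),\qquad y\ge z\ge0,
\end{equation}
the case $y-z\le\beta$ being trivial. Equality holds for $(z,y)=(c_1^*,c_2^*)$.
Subtracting this equality from \eqref{eq:min} with $z=c_1^*$, we obtain
\begin{equation}\label{eq:slope}
V(y)-V(c_2^*)\ge m(y-c_2^*),\qquad y\ge c_2^* .
\end{equation}

\begin{lemma}\label{lem:pay}
For $y\ge z\ge0$ we have $h(y)-h(z)\ge y-z-\beta$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:min} to $y\wedge c_2^*$ and $z\wedge c_2^*$, divide by $m$, and add
$(y-c_2^*)^+-(z-c_2^*)^+$ to both sides.
\end{proof}

\subsection{Optimality}
Convexity is used only in the next lemma.

\begin{lemma}\label{lem:wait}
Suppose that $V$ is convex on $[c_2^*,\infty)$. Then there are Borel functions
$s>0$ and $k\ge0$ such that, for all $x,y\in\R$,
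\begin{equation}\label{eq:touch}
h(y)\le k(x)+\frac{V(y)}{s(x)},\qquad\text{with equality for }y=x .
\end{equation}
Consequently, $\E[e^{-q\tau}h(R_\tau)\mid\F_0]\le h(R_0)$ for every stopping time
$\tau$ satisfying \eqref{eq:tau}.
\end{lemma}

\begin{proof}
For $x\le c_2^*$ take $s(x)=m$ and $k(x)=0$. Then \eqref{eq:touch} follows from
\eqref{eq:slope}.

For $x>c_2^*$ let $s=s(x)$ be the right derivative of $V$ at $x$. Convexity and
\eqref{eq:slope} give $s\ge m$. Put $D=h-V/s$. For $y\ge c_2^*$, the graph of $V$
lies above its supporting line at $x$, so
\[
D(y)-D(x)=y-x-\frac{V(y)-V(x)}{s}\le0 .
\]
For $y\le c_2^*$ we have $D(y)=(1/m-1/s)V(y)$, and hence
$0\le D(y)\le D(c_2^*)\le D(x)$. Thus \eqref{eq:touch} holds with
$k(x)=D(x)\ge0$.

Finally, take $x=R_0$ and $y=R_\tau$ in \eqref{eq:touch}. Since $k\ge0$ and
$e^{-q\tau}\le1$, Lemma~\ref{lem:V} yields
\[
\E[e^{-q\tau}h(R_\tau)\mid\F_0]\le k(R_0)+\frac{V(R_0)}{s(R_0)}=h(R_0).\qedhere
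\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $(c_1^*,c_2^*)\in C^*$, and suppose that $V^{(q)}$ is convex on
$[c_2^*,\infty)$. Then $\pi_{c_1^*,c_2^*}$ is optimal:
$v_*(x)=v_{c_1^*,c_2^*}(x)$ for every $x\in\R$.
\end{theorem}

\begin{proof}
Fix $x\in\R$ and $\pi\in\mathcal A$. We must show that $v_\pi(x)\le h(x)$, and we
may assume that $v_\pi(x)>-\infty$. By Subsection~\ref{sec:problem}, the payment
times can then be listed as stopping times $0\le T_1<T_2<\cdots$, with
$T_n=\infty$ if there are fewer than $n$ payments. Put $T_0=0$, $\xi_0=x$ and
$\xi_n=U_{T_n+}$ for $n\ge1$, and let
\[
b_n=\E_x\bigl[e^{-qT_n}h(\xi_n)\bigr]\ge0 .
\]

Let $n\ge1$. On $\{T_{n-1}<\infty\}$, let $R'$ be the refracted process started at
$\xi_{n-1}$ and driven by the increments of $X$ after $T_{n-1}$, in the filtration
$(\F_{T_{n-1}+t})_{t\ge0}$. By uniqueness in \eqref{eq:R}, the surplus follows $R'$
until the next payment. So $R'_\tau=U_{T_n}$ when the stopping time
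$\tau=T_n-T_{n-1}$ is finite. Payments are made before ruin and from a
non-negative surplus, so $\tau$ satisfies \eqref{eq:tau} for $R'$.
Lemma~\ref{lem:wait} gives
\[
\E_x\bigl[e^{-qT_n}h(U_{T_n})\bigr]\le b_{n-1}.
\]
On $\{T_n<\infty\}$ we have $U_{T_n}\ge\xi_n\ge0$, so Lemma~\ref{lem:pay} gives
$h(U_{T_n})\ge\Delta L_{T_n}-\beta+h(\xi_n)$. Therefore
\[
\E_x\bigl[e^{-qT_n}(\Delta L_{T_n}-\beta)\bigr]+b_n\le b_{n-1}.
\]
By induction all the $b_n$ are finite, and summing gives
\[
\E_x\Bigl[\sum_{n=1}^Ne^{-qT_n}(\Delta L_{T_n}-\beta)\Bigr]\le b_0-b_N\le h(x).
\]
The discounted dividends and fees are both integrable, so the left side tends to
$v_\pi(x)$ as $N\to\infty$.
\end{proof}

\begin{remark}
Theorem~10 of \cite{CK} assumes that $V^{(q)}$ is sufficiently smooth and that
$V^{(q)\prime}(x)\le V^{(q)\prime}(y)$ for $c_2^*\le x\le y$. Such a function is
convex on $[c_2^*,\infty)$, so that theorem is a special case of
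Theorem~\ref{thm:main}.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples below, the equation $\psi(\theta)-\delta\theta=q$ reduces to a
quadratic with roots $\theta_-<0<\theta_+$. Put $\ZZ(x)=1+q\int_0^x\WW(y)\,dy$.
Partial fractions show that, on $[0,\infty)$, the functions $\WW$ and $\ZZ$ form a
basis of the span of $e^{\theta_+x}$ and $e^{\theta_-x}$.

Moreover, the deficit $\zeta$ of $Y$ at its first passage below zero is
independent of the earlier path, and its law does not depend on the starting point
$x\ge0$. Until this passage $R$ coincides with $Y$. Splitting \eqref{eq:exit} at
the first exit from $[0,a]$ and using the two-sided exit formulas for $Y$
\cite[Theorem~8.1]{K14}, we get for $0\le x\le a$
\[
V(x)=V(a)\frac{\WW(x)}{\WW(a)}
+K\Bigl(\ZZ(x)-\ZZ(a)\frac{\WW(x)}{\WW(a)}\Bigr),\qquad K=\E\,V(-\zeta).
\]
Hence, for some constant $K'$,
\begin{equation}\label{eq:span}
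V=K\,\ZZ+K'\,\WW\qquad\text{on }[0,\infty).
\end{equation}
The next proposition therefore recovers the optimality results of
\cite[Section~4]{CK} without computing $V$.

\begin{prop}\label{prop:examples}
Suppose that $V(x)=Ae^{\theta_+x}-Be^{\theta_-x}$ for $x\ge0$, where
$\theta_-<0<\theta_+$. Then $C^*$ consists of one pair, $V$ is convex on
$[c_2^*,\infty)$, and $\pi_{c_1^*,c_2^*}$ is the only optimal $(c_1,c_2)$ policy.
\end{prop}

\begin{proof}
As $V$ is positive and increasing, $A>0$. Then $e^{-\theta_-x}V''(x)$ increases
strictly to infinity. So, for some $a^*\ge0$, the function $V$ is strictly concave
on $[0,a^*]$ and strictly convex on $[a^*,\infty)$.

We have $g(c_1,c_2)\ge\frac12\inf_{y\ge c_2/2}V'(y)\to\infty$ as $c_2\to\infty$.
Also $g\to\infty$ as $c_2-c_1\downarrow\beta$ with $c_2$ bounded. Hence the
continuous function $g$ attains its minimum $m$. At a minimizer, the condition
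$\partial g/\partial c_2=0$ reads
\[
V'(c_2^*)=m>\frac{V(c_2^*)-V(c_1^*)}{c_2^*-c_1^*}.
\]
Thus $V$ is not concave on $[c_1^*,c_2^*]$, so $c_2^*>a^*$ and
Theorem~\ref{thm:main} applies.

The equation $V'(c_2^*)=m$ has only one root above $a^*$. By \eqref{eq:min},
$c_1^*$ maximizes $V(y)-my$ over $[0,c_2^*]$. This function is strictly concave on
$[0,a^*]$ and strictly decreasing on $[a^*,c_2^*]$, so $c_1^*$ is unique too.
Finally, $v_{c_1,c_2}(0)=V(0)/g(c_1,c_2)$, so no pair outside $C^*$ is optimal.
\end{proof}

\subsection{Linear Brownian motion}
Let $X_t=\mu t+\sigma B_t$, where $\sigma>0$ and $B$ is a standard Brownian motion.
Here $\zeta=0$, and Proposition~\ref{prop:examples} applies.

This example also shows an obstacle to working with the generator $\Gamma$ of $R$.
For $x<0$ we have $V(x)=\int_{-x}^\infty W^{(q)}(x+z)f(z)\,dz$, where
$f(z)\,dz=\frac zr\p(X_r\in dz)$. Now $W^{(q)}(0)=0$ and
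$W^{(q)\prime}(0+)=2/\sigma^2$, and $W^{(q)}$ solves
$\frac12\sigma^2u''+\mu u'=qu$ on $(0,\infty)$. Differentiating twice gives
\[
(\Gamma-q)V(x)=f(-x)>0,\qquad x<0 .
\]
So the inequality $(\Gamma-q)h\le0$, which the verification lemma
\cite[Lemma~7]{CK} requires on all of $\R$, fails in the red zone. The reason is
that the value there depends on the running Parisian clock, which $\Gamma$ ignores.
Condition \eqref{eq:tau} avoids this difficulty.

\subsection{Cram\'er--Lundberg process}
Let $X$ have premium rate $p>\delta$ and exponentially distributed claims arriving
at Poisson times. Then $\zeta$ is exponential, and
Proposition~\ref{prop:examples} applies again. We use this model to justify
Remark~\ref{rem:model}.

\begin{prop}\label{prop:literal}
In this model let $0<\delta<p$ and $(c_1^*,c_2^*)\in C^*$. If \eqref{eq:U} is
replaced by $U=R-L$, with $R$ the uncontrolled process \eqref{eq:R}, then
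$\pi_{c_1^*,c_2^*}$ is not optimal for the initial capital $c_1^*$.
\end{prop}

\begin{proof}
With this definition, the extra cash is received only when $U\le-L$. Once $L>pr$
it is useless, because from below $-pr$ the surplus cannot return to zero within
time $r$. From then on, the payments of an impulse policy are those of the model
with $X$ replaced by $Y$ and $\delta$ by $0$. Let $\tilde V$, $\tilde g$ and
$\tilde K$ be the quantities $V$, $g$ and $K$ for that model.

Choose $n$ with $n(c_2^*-c_1^*)>pr$. With positive probability,
$\pi_{c_1^*,c_2^*}$ makes $n$ payments before ruin. Switching to $\pi_{c_1^*,b}$
after the $n$th payment gives the continuation value
$\tilde V(c_1^*)/\tilde g(c_1^*,b)$. If $\pi_{c_1^*,c_2^*}$ were optimal, then
$b=c_2^*$ would minimize $\tilde g(c_1^*,b)$ as well as $g(c_1^*,b)$. The linear
functional
\[
\ell(u)=u(c_2^*)-u(c_1^*)-(c_2^*-c_1^*-\beta)\,u'(c_2^*)
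\]
would then vanish at both $V$ and $\tilde V$.

By \eqref{eq:exit} with $a=0$, we have
$K/V(0)=\E[e^{-q\tau}\one_{\{\tau\le r\}}]$, where $\tau$ is the time that $X$
needs to climb the independent height $\zeta$. The same formula with $Y$ in place
of $X$ gives $\tilde K/\tilde V(0)$, which is strictly smaller because $Y_t<X_t$
for $t>0$. By \eqref{eq:span}, $V$ and $\tilde V$ are therefore linearly
independent elements of the span of $e^{\theta_+x}$ and $e^{\theta_-x}$. So $\ell$
would vanish at $u(x)=-e^{\theta_-x}$. But this function is concave with $u'>0$,
and hence $\ell(u)\ge\beta u'(c_2^*)>0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APP07} F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal
dividend problem for a spectrally negative L\'evy process,
\emph{Ann. Appl. Probab.} 17 (2007), 156--180.

\bibitem{APP15} F. Avram, Z. Palmowski and M. R. Pistorius, On Gerber--Shiu
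functions and optimal dividend distribution for a L\'evy risk process in the
presence of a penalty function, \emph{Ann. Appl. Probab.} 25 (2015), 1868--1935.

\bibitem{CJY97} M. Chesney, M. Jeanblanc-Picqu\'e and M. Yor, Brownian excursions
and Parisian barrier options, \emph{Adv. Appl. Probab.} 29 (1997), 165--184.

\bibitem{C14} S. Christensen, On the solution of general impulse control problems
using superharmonic functions, \emph{Stochastic Process. Appl.} 124 (2014),
709--729; arXiv:1304.3578.

\bibitem{CK} I. Czarna and A. Kaszubowski, Optimality of impulse control problem
in refracted L\'evy model with Parisian ruin and transaction costs,
arXiv:1907.04162. All references are to the version of July 2019.

\bibitem{DK03} S. Dayanik and I. Karatzas, On the optimal stopping problem for
one-dimensional diffusions, \emph{Stochastic Process. Appl.} 107 (2003), 173--212.

\bibitem{F57} B. de Finetti, Su un'impostazione alternativa della teoria
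collettiva del rischio, \emph{Trans. XVth Internat. Congress of Actuaries} 2
(1957), 433--443.

\bibitem{E08} M. Egami, A direct solution method for stochastic impulse control
problems of one-dimensional diffusions, \emph{SIAM J. Control Optim.} 47 (2008),
1191--1218.

\bibitem{GLH25} Z. Gao, Y. Lv and J. He, Optimal dividend control with transaction
costs under exponential Parisian ruin for a refracted L\'evy risk model,
arXiv:2509.03068.

\bibitem{K14} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with
Applications}, 2nd ed., Springer, 2014.

\bibitem{KL10} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.

\bibitem{LCR17} M. A. Lkabous, I. Czarna and J.-F. Renaud, Parisian ruin for a
refracted L\'evy process, \emph{Insurance Math. Econom.} 74 (2017), 153--163;
arXiv:1603.09324.

\bibitem{L08} R. L. Loeffen, On optimality of the barrier strategy in de Finetti's
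dividend problem for spectrally negative L\'evy processes,
\emph{Ann. Appl. Probab.} 18 (2008), 1669--1680.

\bibitem{L09} R. L. Loeffen, An optimal dividends problem with transaction costs
for spectrally negative L\'evy processes, \emph{Insurance Math. Econom.} 45
(2009), 41--48.

\bibitem{R24} J.-F. Renaud, A note on the optimal dividends problem with
transaction costs in a spectrally negative L\'evy model with Parisian ruin,
\emph{Statist. Probab. Lett.} 206 (2024), 109978.

\end{thebibliography}

\end{document}
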